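# CONVEX, EXACT AND NP-HARD: CONTINUOUS TV-L1 IMAGE APPROXIMATION IN THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete constrained TV-L1 problem can be solved exactly by rounding a minimizer of a convex model, and its graph version is solvable in polynomial time. We prove that the spatially continuous problem with isotropic total variation is nevertheless NP-hard. This holds for binary images in a three-dimensional box, given as unions of rational boxes. It is NP-hard even to decide whether all minimizers are almost black or all are almost white. The same holds for two-label problems with gray-valued voxel data on perforated domains, and for planar problems with many ordered labels and general pixelwise costs. Numbers are written in binary, and the hardness rests on exponentially small energy differences. Under the exponential time hypothesis, an algorithm that is polynomial in the input length must depend on the accuracy $\tau$ at least like a fixed power of $1/\tau$. With the $\ell^1$ total variation, all three problems are solvable in polynomial time on the same inputs.

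**Key words.** total-variation regularization, exact convex relaxation, continuous min-cut, calibration, NP-hardness

**AMS subject classifications.** 49Q20, 68Q17, 68U10, 90C25

## 1. Introduction.

Convex relaxation is a standard way to avoid local minima in variational imaging. A basic example is the TV-L1 model

$$\min_u\ \Big\{P(u):=\alpha\int_\Omega|f-u|\,dx+\int_\Omega|\nabla u|\Big\},\tag{1.1}$$

where the last term is the isotropic total variation in $\Omega$. Chan, Esedoglu and Nikolova [5] showed that for binary $f$, thresholding a minimizer gives an optimal binary image. Yuan, Shi and Tai [25] treated any finite set $\Lambda$ of gray values. If $f$ takes its values in $\Lambda$, then rounding a minimizer of (1.1) solves

$$\min_{u(x)\in\Lambda}\ P(u).\tag{1.2}$$

Pock et al. [19] gave an exact convex model for ordered labels with an arbitrary data cost,

$$\min_{u(x)\in\{0,\dots,m\}}\ \int_\Omega\rho(x,u(x))\,dx+\int_\Omega|\nabla u|.\tag{1.3}$$

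These theorems concern the continuous problems, whereas the usual algorithms solve a discretization. We ask whether the continuous problems themselves can be solved efficiently.

**Previous Works and Motivations.** Several results suggest that they can. On graphs, (1.2) and (1.3) reduce to minimum cuts [6, 12]. Strang [22] proved a continuous max-flow min-cut theorem, and Mitchell [16] computed such flows in polygons in polynomial time. A natural discrete version of the least spanning area problem is also polynomial [9]. For the $\ell^1$ total variation and rectilinear data, the continuous Rudin–Osher–Fatemi (ROF) model [21] is exactly a graph problem [13, 14]. Mesh-free methods for isotropic total variation are being developed [7].

Known hardness results concern other situations, such as nonconvex regularizers [1]. The closest in spirit is the theorem of Canny and Reif [3] on shortest paths among polyhedral obstacles in $\mathbb R^3$. Paths in space have codimension two, and they lack the ordering on which thresholding and graph cuts rely. We know of no earlier NP-hardness result for the continuous problems (1.1)–(1.3).

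**Contributions.** We consider three classes of inputs. All numbers are rational and written in binary, and pixels and voxels are listed one by one.

- **(A) Binary TV-L1.** $\Omega\subset\mathbb R^3$ is a box, $f$ is the indicator of a finite union of axis-parallel boxes, and $\alpha=1$. The problem is (1.1), or (1.2) with $\Lambda=\{0,1\}$.
- **(B) Voxel images.** $\Omega\subset\mathbb R^3$ is a Lipschitz domain made of unit voxels, $f$ has one value in $[0,1]$ per voxel, and $\alpha=1$. The problem is (1.2) with $\Lambda=\{0,1\}$.
- **(C) Pixel images.** $\Omega\subset\mathbb R^2$ is a rectangle of unit pixels, each $\rho(\cdot,k)$ is constant on pixels, and $|\rho(\cdot,k)-\rho(\cdot,k-1)|\le1$. The problem is (1.3), with $m$ part of the input.

The *brightness* of $u$ is its mean over $\Omega$, divided by $m$ in class (C).

**THEOREM 1.1.** *Fix $0<\varepsilon<1/2$. The following hold for each of the classes (A), (B), (C), and for their exact convex models (Section 2.1). Let $N$ denote the input length.*

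*(i) It is NP-hard to distinguish inputs whose minimizers all have brightness below $\varepsilon$ from inputs whose minimizers all have brightness above $1-\varepsilon$.*

*(ii) Unless P = NP, no algorithm computes the minimum energy within $\tau|\Omega|$ in time polynomial in $N$ and $\log(1/\tau)$.*

*(iii) Under the exponential time hypothesis, there is $c>0$ such that no algorithm does so in time $N^{O(1)}\tau^{-c}$.*

The proof has three steps.

1. We encode PARTITION by difference constraints on a square grid (Section 3). This step adapts, in dual form, the paired counting networks of Disser and Skutella [8], which go back to Zadeh [26]. It also uses a single concave square, as in [18], and the sawtooth expansion of a parabola, as in [24].
2. We realize the variables as heights of rigid pieces of an interface, which slide at no cost until they meet a constraint. A stability estimate for a degenerate dual field shows that no other interface does appreciably better (Section 4). This settles (B) and (C), and gives a hardness result for the ROF model (Corollary 4.4).
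3. We simulate the planar problem by thin layers of one binary image, with an explicit error bound (Section 5). This settles (A).

## 2. Equivalent Models.

### 2.1. Equivalent Set Models.

Perimeters are taken relative to the ambient open set. For bounded $g$, let

$$J_g(E)=\operatorname{Per}(E)+\int_Eg .$$

For $0\le u\le1$ the coarea formula gives

$$\int|\nabla u|+\int gu=\int_0^1J_g(\{u>\theta\})\,d\theta.\tag{2.1}$$

So the convex functional on the left has the same minimum as $J_g$, and almost every level set of a minimizer minimizes $J_g$.

In classes (A) and (B) we have $P(1_E)=J_g(E)+\alpha\int f$ with $g=\alpha(1-2f)$, and (2.1) is the exact convex model. In class (A) it agrees with (1.1) up to this constant, since truncation shows that minimizers of (1.1) take values in $[0,1]$.

In class (C), put $g_k=\rho(\cdot,k)-\rho(\cdot,k-1)$ and $E_k=\{u\ge k\}$. Up to a constant, the energy is

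$$I(E_1,\dots,E_m)=\sum_{k=1}^mJ_{g_k}(E_k),\qquad E_1\supset\dots\supset E_m.\tag{2.2}$$

Its convex model uses functions $1\ge u_1\ge\dots\ge u_m\ge0$, with $u=\sum u_k$. It is exact by (2.1), applied with a common threshold.

Minimizers exist by compactness in BV. It therefore suffices to prove Theorem 1.1 for sets.

### 2.2. Equivalent Graph Model in the Anisotropic Case.

The following observation shows that the hardness depends on isotropy. Its proof is the averaging idea of [13].

**PROPOSITION 2.1.** *If $|\nabla u|$ is replaced by $\sum_i|\partial_iu|$, then (A), (B) and (C) are exactly solvable in polynomial time.*

*Proof.* Cut $\Omega$ along all coordinate hyperplanes containing a face of the data. This gives polynomially many cells. In the convex models, averaging over cells preserves the constraints and the data term.

Consider two cells adjacent in direction $i$. The area of their common face times the difference of their means is at most $\int\varphi\,d|D_iu|$. Here $\varphi$ is the hat function of $x_i$ on the two cells that equals one on the common face. For each $i$ these hat functions sum to at most one, so averaging does not increase the total variation. After thresholding, we are left with a minimum cut problem on the cells [12]. □

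### 2.3. Facts and Conventions.

We use standard properties of sets of finite perimeter [2, 15]. Perimeter is submodular:

$$\operatorname{Per}(E\cup F)+\operatorname{Per}(E\cap F)\le \operatorname{Per}(E)+\operatorname{Per}(F).$$

Let $E\subset D\times Z$, where $Z$ is an interval, and let $(\nu',\nu_z)$ be its outer normal. For Borel $\varphi\ge0$ we have the slicing formulas

$$\int_{\partial^*E}\varphi(x)|\nu_z|=\int_D\varphi(x)\operatorname{Per}(E_x)\,dx,\qquad \int_{\partial^*E}\varphi(z)|\nu'|=\int_Z\varphi(z)\operatorname{Per}(E_z)\,dz,\tag{2.3}$$

where $E_x\subset Z$ is a column and $E_z\subset D$ is a slice.

An instance of PARTITION consists of positive integers $s_1,\dots,s_n$ with sum $S$. It is a *yes-instance* if $\sum\sigma_js_j=0$ for some signs $\sigma_j=\pm1$, and a *no-instance* otherwise. The problem is NP-complete [10]. Under the exponential time hypothesis there is $c_0>0$ such that it cannot be solved in time $O(2^{c_0n})$, even for $S\le2^{O(n)}$. This follows from the sparsification lemma [11] and the usual reduction from 3-SAT.

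The letter $C$ denotes absolute constants. We write $O^*(Y)$ for a quantity bounded in absolute value by $Y$ times a fixed polynomial in the grid size $m$. This polynomial may depend on $\varepsilon$.

## 3. Global Optimums of a Grid Model.

Fix an instance of PARTITION, and put $\theta=2^{-n}$ and $\gamma=\theta^2/(64S)$. We use two sequences $a=(a_1,\dots,a_{n+1})$, given for $j\le n$ by

$$a_j=2^{-j}\qquad\text{and}\qquad a_j=2^{-j}+\frac{\theta s_j}{8S},$$

with $a_{n+1}=3\theta/4$ in both. Each satisfies

$$a_l>\sum_{j>l}a_j\quad\text{for all } l.\tag{3.1}$$

For $d\in[-1,1]$, define the *folds* $d_0=d$ and $d_j=|d_{j-1}|-a_j$. Set

$$G_a(x_1,\dots,x_{n+1})=\sum_{j=1}^{n+1}2a_j(x_j+a_j)-\sum_{j=1}^na_j^2 .$$

Let $\Gamma(d)$ be the sum of $G_a(d_1,\dots,d_{n+1})$ over the two sequences.

**PROPOSITION 3.1 (Folding).** *All folds lie in $[-1,1]$, and the following hold.*

*(i) $\Gamma(d)\ge2d^2$. For a yes-instance, equality holds for some $d$. For a no-instance, $\Gamma(d)\ge2d^2+2\gamma$ for all $d$.*

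*(ii) The folds minimize $G_a(x)$ subject to $x_0=d$ and $x_j\ge|x_{j-1}|-a_j$.*

*(iii) $\Gamma(d)\ge\Gamma(0)$, and $0\le\Gamma(0)\le1$.*

*Proof.* Induction gives $|d_j|\le2^{-j}+\theta/8$ for $j\le n$. Hence all folds, including $d_{n+1}$, lie in $[-1,1]$. Summing the identities $d_j^2=d_{j-1}^2-2a_j|d_{j-1}|+a_j^2$ over $j\le n$ yields

$$G_a(d_1,\dots,d_{n+1})-d^2=|d_n|\,(2a_{n+1}-|d_n|)\ge\tfrac14\theta|d_n|.\tag{3.2}$$

If $d=\sum_{j\le n}\sigma_ja_j$, then $d_n=0$ by (3.1). A solution of PARTITION gives the same such $d$ for both sequences, and then $\Gamma(d)=2d^2$.

Conversely, unfolding shows that every $d$ has the form $\sum_{j\le n}\sigma_ja_j\pm d_n$. Compare a signed sum of the first sequence with one of the second. If the signs differ, the sums differ by at least $2\theta-\theta/8$. If the signs agree and we have a no-instance, they differ by at least $\theta/(8S)$. So for a no-instance the two values of $|d_n|$ add up to at least $\theta/(8S)$. Now (3.2) gives (i).

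For (ii), let $r_j=x_j-|x_{j-1}|+a_j\ge0$. By induction $|x_j-d_j|\le\sum_{l\le j}r_l$, so $x_j-d_j\ge r_j-\sum_{l<j}r_l$. By (3.1),

$$\sum_ja_j(x_j-d_j)\ge\sum_lr_l\Big(a_l-\sum_{j>l}a_j\Big)\ge0 .$$

By (ii), $\Gamma$ is a partial minimum of an affine function over a convex set, so it is convex. It is also even, hence minimal at zero. Finally, (3.2) gives $0\le\Gamma(0)\le2a_{n+1}^2\le1$. □

A *grid model* has nodes $v=(k,i)\in\{1,\dots,m\}^2$, where $k$ is the row. Each pair of neighboring nodes is joined by one directed edge $e=(v,v')$, which carries a rational number $c_e\in[-1,0]$. Edges between rows point from $(k+1,i)$ to $(k,i)$. Each node carries a continuous function $\Phi_v$ that is affine, with rational coefficients, between consecutive integers. For $t\in\mathbb R^{m\times m}$ define

$$\Psi(t)=\sum_v\frac14\int_{-2}^2\Phi_v(t_v+\xi)\,d\xi,\qquad \operatorname{viol}(t)=\max_{e=(v,v')}(c_e-t_{v'}+t_v)_+ .\tag{3.3}$$

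We call $t$ *narrow* if $\operatorname{viol}(t)=0$ and its coordinates lie in an interval of length one.

**PROPOSITION 3.2.** *There is a size $m=O(n)$, which may be taken larger than any fixed constant, with the following property. For any integer $T\ge m^2$, one can construct in polynomial time a grid model with $\operatorname{Lip}\Phi_v\le Cm^2$ and a number $0\le K\le Cm^4$ such that $\Psi^*:=\Psi+K\operatorname{viol}$ is nonnegative and:*

*(i) For a yes-instance, some narrow $t$ with coordinates in $[-2,2]$ has $\Psi(t)=0$. Every $t$ with $\Psi^*(t)<\gamma$ satisfies $\max t_v\le m^2+8$.*

*(ii) For a no-instance, some narrow $t$ with coordinates in $[T+4,T+6]$ has $\Psi(t)=\gamma$. We have $\Psi^*\ge\gamma$ everywhere, and every $t$ with $\Psi^*(t)<2\gamma$ satisfies $\min t_v\ge T-m^2-1$.*

*Proof.* **Constraints.** Introduce variables $X_0,Y_0$, and for each of the two sequences further variables $X_j,Y_j$, $1\le j\le n+1$. Impose $|X_0-Y_0|\le1$ and

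$$-\frac{a_j}2\le X_j-U\le1,\qquad-\frac{a_j}2\le U-Y_j\le1\qquad\text{for }U\in\{X_{j-1},Y_{j-1}\}.\tag{3.4}$$

Write $d=X_0-Y_0$. The differences $x_j=X_j-Y_j$ satisfy the constraints of Proposition 3.1(ii). Hence the sum $G$ of the two expressions $G_a(x)$ is at least $\Gamma(d)$.

Equality holds at the *tight point*

$$X_j=\max(X_{j-1},Y_{j-1})-a_j/2,\qquad Y_j=\min(X_{j-1},Y_{j-1})+a_j/2.$$

There $X_j-Y_j=d_j$ and $X_j+Y_j=X_0+Y_0$. All variables are thus within $1/2$ of $(X_0+Y_0)/2$, and the tight point is feasible.

**Objective.** Define

$$\psi(t)=\int_{-2}^2\min(|t+\xi|,4)\,d\xi-4,\qquad \chi(t)=\frac14\int_{-2}^2\min\big((t+\xi-T-2)_+,1\big)\,d\xi .$$

Then $\psi\ge0$ and $\psi''\le2$. Also $\psi(t)=t^2$ for $|t|\le2$, and $\psi(t)=12$ for $|t|\ge6$. The function $\chi$ takes values in $[0,1]$, vanishes for $t\le T$, and equals one for $t\ge T+5$. Put

$$\Psi_0=G+2\psi(Y_0)-\psi(X_0)-\big(12+\Gamma(0)-\gamma\big)\chi(Y_0).$$

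This is a sum of one-variable functions of the form (3.3). Its Lipschitz constant in the maximum norm is at most an absolute integer $C_0$.

Since $\psi(y+d)+\psi(y-d)\le2\psi(y)+2d^2$ and $\psi\ge0$, we have $2\psi(Y_0)-\psi(X_0)\ge-2d^2$. At feasible points, therefore,

$$\Psi_0\ge\Gamma(d)-2d^2\ \text{ if }Y_0\le T,\qquad\quad \Psi_0\ge\gamma\ \text{ if }|Y_0|\ge7.\tag{3.5}$$

We take $m\ge3$, so these cases cover all feasible points. The tight point with $X_0=Y_0=T+5$ has value $\gamma$. For a yes-instance, choose $d$ with $\Gamma(d)=2d^2$. The tight point with $Y_0=d$ and $X_0=2d$ then has value zero and lies in $[-2,2]$.

**Embedding.** The graph of the constraints is connected and planar. For one sequence, list $X_0,\dots,X_{n+1},Y_{n+1},\dots,Y_0$ on a line. Draw the edges $X_jY_{j-1}$ as nested arcs above the line, the edges $X_{j-1}Y_j$ as nested arcs below it, and $X_0Y_0$ as an outer arc. The remaining edges join neighbors on the line. Gluing the graphs of the two sequences along $X_0Y_0$ preserves planarity.

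Every planar graph has a visibility representation on an integer grid of linear side length, computable in polynomial time [20, 23]. In it, vertices are disjoint vertical segments. Edges are nonoverlapping horizontal segments that meet only the segments of their ends.

Assign the grid points of each vertex segment to that vertex, and the interior grid points of each edge segment to its left end. Grow these sets until they partition a square grid, and then double every row and column. The result is an $m\times m$ grid divided into connected *clusters*, one per variable. Clusters of adjacent variables are joined by at least two horizontal grid edges.

Use two such edges for the two inequalities between the variables. Give edges inside a cluster, called *inner edges*, the value $c_e=0$. Give all remaining edges the value $-1$. Directions not yet prescribed are arbitrary. Evaluate $\Psi_0$ at one node of each cluster, and set

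$$\Psi(t)=\Psi_0(t)+M\sum_{\text{inner}}(t_{v'}-t_v),\qquad M=(C_0+1)m^2,\qquad K=(4m^2+1)M.$$

The two tight points, extended constantly on clusters, are the required narrow points.

**Penalty.** For arbitrary $t$, let $\omega=\operatorname{viol}(t)+\sum_{\text{inner}}|t_{v'}-t_v|$. On an inner edge, $t_{v'}-t_v\ge|t_{v'}-t_v|-2\operatorname{viol}(t)$. Thus $\Psi^*(t)\ge\Psi_0(t)+M\omega$.

Add the reverse of each inner edge, with value zero. Let $\hat t_v$ be the maximum of $t_w+\sum c_e$ over all nodes $w$ and all directed paths from $w$ to $v$, including the trivial path. Since $c_e\le0$, simple paths suffice. Hence $0\le\hat t_v-t_v\le m^2\omega$. The vector $\hat t$ satisfies all constraints, so it is constant on clusters, and

$$\Psi^*(t)\ge\Psi_0(\hat t)+\|t-\hat t\|_\infty .$$

Adjacent variables differ by at most one. So every coordinate of $\hat t$ is within $m^2$ of its value on the cluster of $Y_0$. All remaining assertions now follow from (3.5) and Proposition 3.1(i). □

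## 4. Global Optimums for Pixel and Voxel Images.

### 4.1. A Primal-Dual Estimate.

Let $D$ be a bounded planar Lipschitz domain or a finite disjoint union of bounded intervals. Let $Z=(z_-,z_+)$ and $Z^\circ=(z_-+1,z_+-1)$. A set $E\subset D\times Z$ of finite perimeter is *capped* if it contains the bottom layer $D\times(z_-,z_-+1)$ and misses the top layer $D\times(z_+-1,z_+)$. Its *height* $h(x)=z_-+|E_x|$ belongs to $BV(D)$.

Let $p$ be a Lipschitz vector field on $\overline D$ with $|p|\le1$ and zero normal component on $\partial D$. Put $q=\sqrt{1-|p|^2}$, and assume $\int_Dq^{-3/2}<\infty$. Define

$$\operatorname{Exc}(E)=\operatorname{Per}(E)+\int_Dh\operatorname{div}p-\int_Dq,$$

$$\mu=Dh-\frac pq\,dx,\qquad R(E)=|\mu|(D)-\int_Dp\cdot d\mu\ \ge0 .$$

Let $\operatorname{Bad}(E)$ be the measure of the set of $x$ for which $|p(x)|\le4/5$ and the column $E_x$ is not equivalent to $(z_-,h(x))$.

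**PROPOSITION 4.1 (Stability).** *For every capped $E$ and $0<s\le1/2$,*

$$\operatorname{Exc}(E)\ge s\big(R(E)+\operatorname{Bad}(E)\big)-5s^{5/4}\int_Dq^{-3/2}.$$

*Proof.* Write $\mu=\beta|\mu|$ with a Borel unit field $\beta$. Put $\tilde p=(1-s)p+s\beta$ and $\tilde q=\sqrt{1-|\tilde p|^2}$. Integrate the inequality $1\ge-\tilde p\cdot\nu'+\tilde q|\nu_z|$ over $\partial^*E$. The measure $Dh$ is the projection of $D_x1_E$ to $D$, so (2.3) gives

$$\operatorname{Per}(E)\ge\int_D\tilde p\cdot dDh+\int_D\tilde q\operatorname{Per}(E_x)\,dx.$$

Since $\int h\operatorname{div}p=-\int p\cdot dDh$, it follows that

$$\operatorname{Exc}(E)\ge sR(E)+\int_D\tilde q\,\big(\operatorname{Per}(E_x)-1\big)+\int_D\Big(\frac{(\tilde p-p)\cdot p}{q}+\tilde q-q\Big).$$

Almost every column has odd perimeter. On bad columns the perimeter is at least three, and concavity gives $\tilde q\ge(1-s)q\ge3/10$. The middle term is therefore at least $s\operatorname{Bad}(E)$.

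The last integrand equals $-\big(|\tilde p-p|^2+(\tilde q-q)^2\big)/(2q)$. We have $|\tilde p-p|\le2s$ and $|\tilde q^2-q^2|\le4s$, so

$$(\tilde q-q)^2\le\min(4s,\,16s^2/q^2)\le(4s)^{5/4}q^{-1/2}.$$

Hence this integrand is at least $-5s^{5/4}q^{-3/2}$. □

Thus a set of small excess has slope close to $p/q$. Where $|p|=1$, however, it may jump upward in the direction of $p$ at no cost. We use this freedom to represent inequalities.

### 4.2. Construction of the Images.

A *block* is a piecewise affine scalar profile $p$, specified by its values at consecutive integers. Its *rise* is $\int p/q$. We use the following blocks.

- A *flat cell* has values $0,0$.
- For $|c|\le2$, $\operatorname{step}(c)$ has values $0,\ 4c/(4+c^2),\ 0$. Direct integration shows that its rise is $c$. The blocks $\operatorname{step}(\pm2)$ are called *valves*. They have $|p|=1$ at their center.
- A *ramp* has values $0,\frac45,\frac45,\frac45,\frac45,0$. It rises by $1/2$ on each end cell, and by $4$, with constant slope, over the three middle cells.
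- A *node block* is a flat cell, followed by a ramp and five copies of $\operatorname{step}(-1)$. Its rise is zero.
- The *link* of an edge $e=(v,v')$ is $\operatorname{step}(\pm2),\operatorname{step}(\mp1),\operatorname{step}(\mp1),\operatorname{step}(\pm c_e)$. We take the upper signs when $e$ points in the positive coordinate direction. From $v$ to $v'$ the link rises by $c_e$, and in its valve $p$ points towards $v'$.

Outside valves $|p|\le4/5$. Inside a valve, $q^2$ is at least the distance to the center.

Take the grid model of Proposition 3.2. Each of its rows gives a profile in which node blocks alternate with the links of the horizontal edges.

**Class (B).** Put the row profiles on $m$ horizontal strips of width one, separated by gaps of width eight. Join the flat cells of vertically adjacent nodes by strips of width one, which carry the corresponding links. Let $D$ be the resulting polygonal domain. On each strip, $p$ is parallel to the strip and given by its profile. Set $z_k=1/2$ for all rows.

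**Class (C).** Insert two slots of length 41 after each node block. Let $e$ be the edge from $(k+1,i)$ to $(k,i)$. At the node $(k+1,i)$, fill one slot with a *bump*. It consists of nine copies of $\operatorname{step}(1)$, then $\operatorname{step}(1+c_e)$, a flat cell, $\operatorname{step}(-1-c_e)$, and nine copies of $\operatorname{step}(-1)$. Its height is $10+c_e$. Even rows use the first slot and odd rows the second. In unused slots $p=0$.

All rows have the same length $W$. Let $D$ be the disjoint union of $m$ copies of $(0,W)$, and set $z_k=1/2-10k$. A subset $E$ of $D\times Z$ is then a family $(E_1,\dots,E_m)$ of subsets of $(0,W)\times Z$. We call it *admissible* if the family is nested as in (2.2). In class (B), every set of finite perimeter is admissible.

**The data.** In both cases $\int_Dq^{-3/2}\le Cm^2$. Take $Z=(-10m-20,\,T+20)$ and a small rational $\eta>0$. Let $g=-1$ on the bottom layer, $g=1$ on the top layer, and

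$$g=\operatorname{div}p+\tilde g\qquad\text{on }D\times Z^\circ .$$

Above the three middle cells of the ramp of $v=(k,i)$ we set

$$\tilde g(x,z)=\frac\eta3\,\Phi_v'\big(z-z_k-\tfrac52\big),\qquad z\in Z^\circ,$$

and elsewhere $\tilde g=0$. Since $z_k+5/2$ is an integer, $g$ is a rational constant on each unit cell. Also $\operatorname{div}p=0$ wherever $\tilde g\ne0$, so $|g|\le1$ when $\eta\le1/(Cm^2)$.

We obtain an input of class (B) by taking $\Omega=D\times Z$ and $f=(1-g)/2$. We obtain one of class (C) by taking $\rho(\cdot,k)=g_1+\dots+g_k$, where $g_k$ is $g$ on row $k$. In the latter case $J_g=I$. Finally, put

$$J_0=\int_Dq-|D|-\eta\sum_{v=(k,i)}\Phi_v\big(z_-+1-z_k-\tfrac52\big).$$

**PROPOSITION 4.2.** *In both constructions the following hold.*

*(i) For every narrow $t$ with coordinates in $[-2,T+6]$, there is an admissible subgraph $E=\{z<h(x)\}$ with $J_g(E)=J_0+\eta\Psi(t)$. The function $h$ has values in $Z^\circ$ and total variation $O^*(1)$.*

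*(ii) Let $E$ be admissible and capped, and write $R=R(E)$. Let $t_v$ be the mean of $h-z_k$ over the flat cell of the node block of $v=(k,i)$. Then $\operatorname{viol}(t)\le10R$ and*

$$J_g(E)=J_0+\operatorname{Exc}(E)+\eta\Psi(t)+O^*\big(\eta(R+\operatorname{Bad}(E))\big).\tag{4.1}$$

*Moreover, the mean of $h$ over $D$ lies between $\min t_v-C(m+R)$ and $\max t_v+C(m+R)$.*

*Proof.* Since $\int_D\operatorname{div}p=0$, every capped set satisfies

$$J_g(E)=\operatorname{Exc}(E)+\int_Dq-|D|+\int_E\tilde g.\tag{4.2}$$

Above the middle of the ramp of $v$, a column $(z_-,h)$ contributes

$$\frac\eta3\Big[\Phi_v\big(h-z_k-\tfrac52\big)-\Phi_v\big(z_-+1-z_k-\tfrac52\big)\Big]\tag{4.3}$$

to the last integral.

(i) Set $h=z_k+t_v$ on the flat cell of $v$, and continue $h$ with gradient $p/q$ up to the centers of the valves. At the valve of $e=(v,v')$, it jumps by $t_{v'}-t_v-c_e\ge0$ in the direction of $p$. Each jump contributes opposite amounts to $\operatorname{Per}(E)$ and to $\int h\operatorname{div}p$. Hence

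$$\operatorname{Exc}(E)=\int_D\Big(\frac1q-\frac{|p|^2}q-q\Big)=0.$$

On the middle of a ramp, $h-z_k-5/2$ runs linearly from $t_v-2$ to $t_v+2$. So (4.2) and (4.3) give the stated energy. The bounds on $h$ follow from the rises of the blocks.

It remains to check nesting in class (C). Suppose all $t_v$ lie in $[t_0,t_0+1]$. Outside bumps, $h-z_k$ lies in $[t_0-3,t_0+6]$, so rows at spacing ten are ordered. Over a bump of row $k+1$, row $k$ is flat at height $z_k+t_{k,i}$. The top of the bump is at $z_k+t_{k+1,i}+c_e$, which is no higher because $\operatorname{viol}(t)=0$.

(ii) On a straight piece of a strip, write $w=h-h_0$, where $\nabla h_0=p/q$. Then $Dw=\mu$. Outside valves we have $|\mu|\le5(|\mu|-p\cdot\mu)$. In a valve, the negative part of the component of $\mu$ in the direction of $p$ is at most $|\mu|-p\cdot\mu$.

For a link $e=(v,v')$, take the piece from the flat cell of $v$ to that of $v'$, both included, with $h_0=z_k$ on the first. Let $\bar w$ be the mean of $w$ across the strip, with $\bar w=w$ in class (C). By the preceding bounds, $\bar w$ decreases by at most $5R$ in total along this piece. Its means on the two flat cells are $t_v$ and $t_{v'}-c_e$. So the constraint of $e$ is violated by at most $5R$, and

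$$t_v-5R\le\bar w\le t_{v'}-c_e+5R$$

along the piece.

A node block and its slots contain no valve. With $h_0=z_k$ on the flat cell, we thus have $|\bar w-t_v|\le5R$ there. These estimates and $|h_0|\le Cm$ bound the mean of $h$. In class (C), nesting orders the heights of the rows. At the top of a bump, this gives the corresponding constraint between rows up to $10R$.

Finally, the Poincaré inequality on the union of a flat cell and its ramp gives $\|w-t_v\|_{L^1}\le CR$ there. Use (4.3) and the Lipschitz bound on $\Phi_v$. On a bad column, (4.3) is in error by at most $\eta|Z|\operatorname{Lip}\Phi_v$. We shall only use $T=O^*(1)$, and for such $T$ this proves (4.1). □

From now on, $T=\lceil C_1/\varepsilon\rceil m^2$ with a sufficiently large absolute constant $C_1$. The estimate (4.1) is understood with this choice.

### 4.3. The Energy Gap.

The brightness of $E\subset D\times Z$ is $|E|/|D\times Z|$. This agrees with the definition in Section 1.

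**PROPOSITION 4.3.** *One can choose $\eta$ in polynomial time so that $\delta:=\eta\gamma$ satisfies $1/\delta=O^*(\gamma^{-5})$ and the following hold.*

*(i) For a yes-instance, a subgraph from Proposition 4.2(i) has energy $J_0$. Every admissible set with energy at most $J_0+\delta/2$ has brightness below $\varepsilon$.*

*(ii) For a no-instance, such a subgraph has energy $J_0+\delta$. Every admissible set has energy at least $J_0+7\delta/8$. Those with energy at most $J_0+3\delta/2$ have brightness above $1-\varepsilon$.*

*Proof.* The subgraphs come from Propositions 3.2 and 4.2(i).

We first reduce to capped sets. Let $F$ be the bottom layer, so that $J_g(F)=0$. By (2.3), every $E'\subset F$ satisfies $\operatorname{Per}(E')\ge|E'|$, that is, $J_g(E')\ge0$. Submodularity gives

$$J_g(E\cup F)\le J_g(E)+J_g(F)-J_g(E\cap F)\le J_g(E).$$

The same argument for complements removes the top layer. These operations preserve admissibility and change the brightness by at most $2/|Z|$.

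For a capped admissible set, Proposition 4.2(ii) gives

$$J_g(E)-J_0\ge\operatorname{Exc}(E)+\eta\Psi^*(t)-\eta K_1\big(R+\operatorname{Bad}(E)\big)$$

with $K_1=O^*(1)$. Apply Proposition 4.1 with $s=(K_1+1)\eta$. Its error term is at most $K_2\eta^{5/4}$ for an integer $K_2=O^*(1)$. Choose $\eta=(\gamma/(8K_2))^4$, enlarging $K_2$ so that $s\le1/2$ and $|g|\le1$. Then

$$J_g(E)-J_0\ge\eta\big(\Psi^*(t)+R-\gamma/8\big).\tag{4.4}$$

For a no-instance $\Psi^*\ge\gamma$, which proves the lower bound in (ii).

Under either upper bound on the energy, (4.4) gives $R\le1$. It also gives $\Psi^*(t)<\gamma$ in case (i), and $\Psi^*(t)<2\gamma$ in case (ii). By Propositions 3.2 and 4.2(ii), the mean height is at most $Cm^2$ in the first case and at least $T-Cm^2$ in the second. Here $C$ does not depend on $T$. Since $|Z|=T+10m+40$, our choice of $T$ gives the brightness bounds. □

**COROLLARY 4.4.** *For domains of class (B) and voxelwise constant rational $f$ with $|f|\le1$, let $u^*$ minimize the ROF energy*

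$$\int_\Omega|\nabla u|+\frac12\int_\Omega(u-f)^2 .$$

*Unless P = NP, a median of $u^*$ cannot be computed within $2^{-L}$ in time polynomial in $L$ and the input length.*

*Proof.* For every $\theta$, the set $\{u^*>\theta\}$ minimizes $J_{\theta-f}$ [4]. Take $f=-g$ and $\theta_0=\delta/(4|\Omega|)$. Then both sets $\{u^*>\pm\theta_0\}$ minimize $J_g$ within $\delta/4$. By Proposition 4.3, every median is at most $-\theta_0$ for a yes-instance and at least $\theta_0$ for a no-instance. □

## 5. Global Optimums of Binary TV-L1 in a Box.

In class (A), the domain must be a box and the coefficient $\alpha(1-2f)$ takes only the values $\pm\alpha$. We meet both requirements by giving each level set of the planar problem its own thin layer. The estimates follow the pattern of the Modica–Mortola argument [17].

Take the input of class (C) from Proposition 4.3. It consists of a rectangle $Q=(0,W)\times Z$ and functions $g_1,\dots,g_m$ with $|g_k|\le1$. For a small rational $r>0$, let

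$$\Omega=Q\times\big(-r,(2m+1)r\big),\qquad\alpha=1/r,\qquad\lambda=\sqrt r,$$

and call the new coordinate $y$. In this section $p$ and $q$ denote

$$p(y)=1-\frac{\operatorname{dist}(y,2r\mathbb Z)}r,\qquad q=\sqrt{1-p^2}.$$

The $k$th layer is $L_k=((2k-2)r,2kr)$, with midpoint $y_k$. Put $\sigma=\int_{L_k}q\,dy=\pi r/2$, and choose a rational $\tilde\sigma$ with $|\tilde\sigma-\sigma|\le r^2$.

Start with the image that equals one where $p'>0$ and zero elsewhere. For this image $\alpha(1-2f)=-p'$. In $L_k$ it switches from zero to one at $y_k$. Move this switch to $y_k+\zeta_k$, where

$$\zeta_k=\tfrac12\,\tilde\sigma r\,g_k,\qquad|\zeta_k|\le r^2 .$$

The resulting image $f$ is the indicator of a union of $O^*(1)$ rational boxes.

Write $J=J_{\alpha(1-2f)}$. Since $p$ vanishes at both ends of the $y$-interval, the divergence theorem gives $J=H+V$, where

$$H(E)=\int_{\partial^*E}(1-p\nu_y),\qquad V(E)=2\alpha\sum_k\int_Q\int_0^{\zeta_k}1_E(x,z,y_k+\xi)\,d\xi\,dx\,dz .$$

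The inner integral is oriented, and $2\alpha\zeta_k=\tilde\sigma g_k$. In particular $V(E)=O^*(r)$.

Let $E_y\subset Q$ denote the slice at level $y$. Suppose sets $U_k\subset Q$ satisfy $|E_y\triangle U_k|=O^*(\lambda)$ for almost all $y$ with $|y-y_k|\le r^2$. Then

$$V(E)=\sigma\sum_k\int_{U_k}g_k+O^*(r\lambda).\tag{5.1}$$

**PROPOSITION 5.1 (Lifting).** *Suppose $1/r$ exceeds a sufficiently large polynomial in $m$.*

*(i) For each family of subgraphs $A=(A_k)$ from Proposition 4.2(i), there is $E\subset\Omega$ with $J(E)\le\sigma\big(I(A)+O^*(\lambda)\big)$.*

*(ii) For each minimizer $E$ of $J$, there is a nested family $A$ with $I(A)\le J(E)/\sigma+O^*(\lambda)$. The brightnesses of $E$ and $A$ differ by at most $1/(m+1)+O^*(\lambda)$.*

*Proof.* (i) Write $A_k=\{z<h_k(x)\}$. Extend $h_k$ by even reflection at $0$ and $W$, and mollify at scale $\lambda$ with an even nonnegative kernel. The resulting functions $\tilde h_k$ are still ordered. By convexity their graphs have length at most $\operatorname{Per}(A_k)$. Moreover,

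$$\|\tilde h_k-h_k\|_{L^1}=O^*(\lambda),\qquad\|\tilde h_k'\|_\infty+\|\tilde h_k''\|_{L^1}=O^*(1/\lambda).$$

Put $\ell_k=(1+\tilde h_k'^2)^{1/2}$ and $\ell^*=\max_k\|\ell_k\|_\infty$. On $L_k$, define $\omega$ by $\omega'=-p/q$ and $\omega(y_k)=0$. It decreases from $r$ to $-r$. Set

$$F_k(x,y)=\tilde h_k(x)-2kr\ell^*+\omega(y)\ell_k(x).$$

Since $F_k-\tilde h_k=O^*(\lambda)$, these functions take values in $Z$. Let $E$ be full for $y<0$, equal to $\{z<F_k(x,y)\}$ in the layer $L_k$, and empty for $y>2mr$.

The shifts $2kr\ell^*$ ensure that $F_k\ge F_{k+1}$ at $y=2kr$. So all faces of $E$ in the planes $y\in2r\mathbb Z$ have $\nu_y=p=1$, and they contribute nothing to $H$. The graph of $F_k$ contributes the integral over $(0,W)\times L_k$ of

$$\sqrt{1+|\nabla F_k|^2}+p\,\partial_yF_k\ \le\ \frac{\ell_k}q+r|\ell_k'|-\frac{p^2\ell_k}q\ \le\ q\ell_k+r|\tilde h_k''| .$$

Therefore $H(E)\le\sigma\sum_k\operatorname{Per}(A_k)+O^*(r^2/\lambda)$. Every slice in $L_k$ differs from $A_k$ by area $O^*(\lambda)$. Since $r^2/\lambda=r\lambda$, adding (5.1) proves (i).

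(ii) Since $J(E)\le J(\emptyset)=0$, we have $H:=H(E)=O^*(r)$. Let $\nu'$ be the component of the normal parallel to $Q$. As $0\le p\le1$,

$$1-p\nu_y\ \ge\ \max\big\{q|\nu'|,\ (1-p)|\nu_y|,\ (-\nu_y)_+\big\}.$$

Let $L_k'$ be the interval $\{y\in L_k:p(y)\le1-\lambda\}$. By slicing, the three bounds give, for levels outside a null set,

$$\sum_k\int_{L_k}q\operatorname{Per}(E_y)\,dy\le H,\tag{5.2}$$

$$|E_y\triangle E_{y'}|\le H/\lambda=O^*(\lambda)\qquad\text{for }y,y'\in L_k',\tag{5.3}$$

$$|E_{y'}\setminus E_y|\le H\qquad\text{for }y<y'.\tag{5.4}$$

In each $L_k'$, choose such a level whose slice $U_k$ has perimeter at most the $q$-weighted mean over $L_k'$. Since $\int_{L_k'}q\ge(1-2\lambda)\sigma$, estimate (5.2) gives

$$\sigma\sum_k\operatorname{Per}(U_k)\le H+O^*(r\lambda).$$

By (5.3), formula (5.1) applies to these sets. Hence $\sum_kJ_{g_k}(U_k)\le J(E)/\sigma+O^*(\lambda)$.

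To obtain nested sets, put $A_k=\{\sum_l1_{U_l}\ge k\}$. The coarea formula gives

$$\sum_k\operatorname{Per}(A_k)=\int_Q\Big|\nabla\sum_l1_{U_l}\Big|\le\sum_k\operatorname{Per}(U_k).$$

The sets $A_k$ and $U_k$ agree outside $\bigcup_l(U_{l+1}\setminus U_l)$, which has area $O^*(r)$ by (5.4). This proves the energy bound.

By (5.3), the volume of $E$ in the layer $L_k$ is $2r|A_k|+O^*(r\lambda)$. The two outer half-layers occupy the fraction $1/(m+1)$ of $\Omega$. This proves the brightness bound. □

*Proof of Theorem 1.1.* For classes (B) and (C), part (i) follows from Proposition 4.3. That proposition also separates the minimum values: they are at most $J_0$ for yes-instances and at least $J_0+7\delta/8$ for no-instances.

For class (A), apply Proposition 4.3 with $\varepsilon/3$ in place of $\varepsilon$, and take $m\ge3/\varepsilon$. Choose $r=(\delta/K_3)^2$ with a large integer $K_3=O^*(1)$. We can make every error $O^*(\lambda)$ in Proposition 5.1 at most $\min(\delta/8,\varepsilon/3)$.

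For a yes-instance, $\min J\le\sigma(J_0+\delta/8)$. Every minimizer then yields a nested family with $I\le J_0+\delta/4$, so the minimizer has brightness below $\varepsilon$.

For a no-instance,

$$\sigma(J_0+3\delta/4)\le\min J\le\sigma(J_0+9\delta/8).$$

Every minimizer yields a nested family with $I\le J_0+5\delta/4$, so the minimizer has brightness above $1-\varepsilon$. Dilation by $1/r$ makes $\alpha=1$, preserves brightness, and multiplies energies by $r^{-2}$. This proves (i) for class (A).

Each construction uses polynomially many cells or boxes and rational numbers of polynomial length. The number $J_0$ is a rational combination of $1$ and polynomially many arcsines of rational numbers. So $J_0$, $\sigma$ and the additive constants of Section 2.1 can be computed to $L$ bits in time polynomial in $L$ and the input length.

Now fix $\varepsilon=1/4$. In all three classes, the gap between the two cases is at least $(2^nS)^{-C}|\Omega|$. Computing the minimum with $\tau=\frac14(2^nS)^{-C}$ therefore decides PARTITION, which proves (ii).

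If $S\le2^{O(n)}$, an algorithm with running time $N^{O(1)}\tau^{-c}$ decides PARTITION in time $n^{O(1)}2^{O(cn)}$. For small $c$ this contradicts the exponential time hypothesis, which proves (iii). □

## 6. Conclusions.

An exact convex relaxation removes the local minima of a discrete constrained problem, but in the continuous isotropic setting it need not make the problem tractable. The convex TV-L1 model is NP-hard for rectilinear binary data in a three-dimensional box. Isotropic labeling is also NP-hard on pixel and voxel inputs for which the $\ell^1$ model is a single graph cut.

The reductions use numbers with many bits, and they do not exclude algorithms polynomial in $1/\tau$. The instances of class (A) have exponentially large aspect ratio. Those of classes (B) and (C) live on unit grids of polynomial size, but (B) uses a perforated domain and (C) uses nonconvex data costs. We have not determined the complexity of planar TV-L1, or of voxel images that fill a box and have a fixed bit depth.

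## REFERENCES

[1] B. Alexeev and R. Ward. On the complexity of Mumford-Shah type regularization, viewed as a relaxed sparsity constraint. arXiv:1001.2952, 2010.

[2] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[3] J. Canny and J. Reif. New lower bound techniques for robot motion planning problems. In *Proc. 28th FOCS*, pages 49–60, 1987.

[4] A. Chambolle, V. Caselles, D. Cremers, M. Novaga, and T. Pock. An introduction to total variation for image analysis. In *Theoretical Foundations and Numerical Methods for Sparse Recovery*, pages 263–340. De Gruyter, 2010.

[5] T. F. Chan, S. Esedoglu, and M. Nikolova. Algorithms for finding global minimizers of image segmentation and denoising models. *SIAM J. Appl. Math.*, 66:1632–1648, 2006.

[6] J. Darbon and M. Sigelle. Image restoration with discrete constrained total variation, part I: Fast and exact optimization. *J. Math. Imaging Vision*, 26:261–276, 2006.

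[7] Y. De Castro, V. Duval, and R. Petit. Towards off-the-grid algorithms for total variation regularized inverse problems. arXiv:2104.06706, 2021.

[8] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. arXiv:1311.5935, 2013.

[9] N. M. Dunfield and A. N. Hirani. The least spanning area of a knot and the optimal bounding chain problem. arXiv:1012.3030, 2010.

[10] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[11] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63:512–530, 2001.

[12] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Trans. Pattern Anal. Mach. Intell.*, 25:1333–1336, 2003.

[13] C. Kirisits, E. Setterqvist, and O. Scherzer. Preservation of piecewise constancy under TV regularization with rectilinear anisotropy. arXiv:1911.11454, 2019.

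[14] M. Łasica, S. Moll, and P. B. Mucha. Total variation denoising in $\ell^1$ anisotropy. *SIAM J. Imaging Sci.*, 10:1691–1723, 2017.

[15] F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press, 2012.

[16] J. S. B. Mitchell. On maximum flows in polyhedral domains. *J. Comput. System Sci.*, 40:88–123, 1990.

[17] L. Modica and S. Mortola. Un esempio di Γ-convergenza. *Boll. Un. Mat. Ital. B*, 14:285–299, 1977.

[18] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.*, 1:15–22, 1991.

[19] T. Pock, T. Schoenemann, G. Graber, H. Bischof, and D. Cremers. A convex formulation of continuous multi-label problems. In *Proc. ECCV*, pages 792–805, 2008.

[20] P. Rosenstiehl and R. E. Tarjan. Rectilinear planar layouts and bipolar orientations of planar graphs. *Discrete Comput. Geom.*, 1:343–353, 1986.

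[21] L. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

[22] G. Strang. Maximal flow through a domain. *Math. Programming*, 26:123–143, 1983.

[23] R. Tamassia and I. G. Tollis. A unified approach to visibility representations of planar graphs. *Discrete Comput. Geom.*, 1:321–341, 1986.

[24] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

[25] J. Yuan, J. Shi, and X.-C. Tai. A convex and exact approach to discrete constrained TV-L1 image approximation. *East Asian J. Appl. Math.*, 1:172–186, 2011.

[26] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Programming*, 5:255–266, 1973.
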